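# The Limits of Averaging in Multilayer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the weights of a layered Bayesian network can be before averaging approximations fail. Our networks have $L$ layers of $N$ binary nodes, sigmoid or cumulative gaussian transfer functions, and weights at most $\tau/N=N^{-a}$. Suppose each node is replaced by a real variable that obeys mild regularity conditions and reproduces its first $m$ moments, but no more. We prove that the output distribution moves by $O(\tau^m\sqrt{L/N^{m-1}})$ in total variation. For $1/2<a<1$ and depth $\Theta(N^\lambda)$ with $0\le\lambda<1$, we construct networks that match this bound, capped at one, up to an arbitrarily small power of $N$. Thus the threshold for accuracy at all fixed depths is $a=1$ for the mean-field approximation, $a=3/4$ for the gaussian approximation, and $a=2/3$ for the best inexact replacement of this kind. We also show that no fixed number of joint moments of the weighted sums suffices for all $a>1/2$.

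## 1 Introduction

A node with many weak parents sees only their weighted sum, and a long sum forgets most details of its terms. Many schemes for approximate inference rest on this observation. In a multilayer network, however, later layers may amplify a detail that no single node could detect.

Kearns and Saul (1998) replace each weighted sum by a small interval around its mean. For weights at most $\tau/N$, their bounds on marginal probabilities converge at rate $\sqrt{\ln N/N}$, with a prefactor that can grow exponentially in the depth. Higher-order expansions give faster rates (Ng & Jordan, 1999; Nguyen & Jordan, 2003). Other methods treat the sums as gaussian (Barber & Sollich, 1999; Wang & Manning, 2013; Kuang & Lin, 2026), or propagate higher cumulants through networks with random weights (Wu et al, 2026). While treating the second layer, Kearns and Saul remark that their methods also apply to weights $O(N^{-a})$ with $a>1/2$. This is the range in which each individual sum concentrates, given the means of its terms.

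We ask how much of that range survives in multilayer networks. For sigmoid and cumulative gaussian networks, and for the node-by-node replacements defined in Section 2, the answer is as follows.

| Moments reproduced | Error bound | Accurate at every fixed depth | Error tends to 1 at some fixed depth |
|---|---|---|---|
| 1 (mean field) | $O(\tau\sqrt L)$ | $a>1$ | $a<1$ |
| 2 (gaussian) | $O(\tau^2\sqrt{L/N})$ | $a>3/4$ | $a<3/4$ |
| 3 | $O(\tau^3\sqrt L/N)$ | $a>2/3$ | $a<2/3$ |

There is no fourth row, because four moments determine a binary variable. The theorem of Kearns and Saul lies on the boundary of the first row. We show that for every $a<1$ there is a fixed depth at which the gap between their bounds can tend to one, however the intervals are chosen. The second row shows what can be gained: keeping the conditional covariance of the sums turns the exponential dependence on depth into $\sqrt L$.

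Sections 3 and 4 prove the error bounds. Section 5 constructs the networks that match them, and Section 6 extends the construction to joint moments of any order.

## 2 Definitions and Preliminaries

Throughout, $f$ is the sigmoid $1/(1+e^{-x})$ or the cumulative gaussian $\int_{-\infty}^x e^{-t^2}dt/\sqrt\pi$. A *network* is a layered probabilistic $f$-network in the sense of Kearns and Saul. Its layers are vectors $X^1,\dots,X^L\in\{0,1\}^N$. The inputs $X^1_i$ are independent, with means $p_i$ called *biases*. Given the first $\ell$ layers, the nodes $X_i^{\ell+1}$ are independent with means $f(\sum_j\theta^\ell_{ij}X_j^\ell)$. All weights obey $|\theta_{ij}^\ell|\le\tau/N$, where $\tau$ may depend on $N$.

**Definition 1** *A **surrogate** is a measurable family $\nu=(\nu_p)_{0\le p\le1}$ of distributions on the real line, with moments continuous in $p$, such that for some constant $B\ge1$ each $S\sim\nu_p$ satisfies*

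$$\mathbf E S=p,\qquad \mathbf E|S-p|^r\le p(1-p)B^r\sqrt{r!}\quad(r=2,3,\dots).\tag{1}$$

*Its **order** is the largest $m$ such that $\mathbf ES^r=p$ for all $p$ and all $1\le r\le m$.*

The Bernoulli family satisfies (1) and has infinite order. Every other surrogate, which we call *inexact*, has order 1, 2 or 3, since four correct moments force $\mathbf E[S^2(1-S)^2]=0$.

All three orders occur. Write $\sigma^2=p(1-p)$. The mean-field surrogate $S=p$ has order 1, and the gaussian $\mathcal N(p,\sigma^2)$ has order 2. For order 3, add to $\mathcal N(p,\sigma^2/2)$ an independent centered variable supported on the roots of $y^2-2(1-2p)y-\sigma^2/2$.

**Definition 2** *The **$\nu$-version** of a network starts from the vector $P^1$ of biases. For $\ell<L$, it draws $S_j^\ell\sim\nu_{P_j^\ell}$ independently and sets $P_i^{\ell+1}=f(\sum_j\theta_{ij}^\ell S_j^\ell)$. Finally it draws independent binary outputs $X_i^L$ with means $P_i^L$. We write $\mathbf{Pr}_\nu$ for its probabilities.*

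The gaussian version thus replaces each layer's vector of weighted sums by a gaussian vector with the same mean and full covariance matrix, conditional on $P^\ell$.

For densities $q,q'$, let $\mathrm{Hel}^2=\int(\sqrt q-\sqrt{q'})^2$. This quantity is at most 2, is jointly convex, and cannot increase when the same map is applied to both variables. We have $q-q'=2\sqrt{q'}(\sqrt q-\sqrt{q'})+(\sqrt q-\sqrt{q'})^2$. Hence $\mathrm{Hel}\le\epsilon$ and $|\psi|\le1$ imply

$$|\mathbf E_q\psi-\mathbf E_{q'}\psi|\le2\epsilon\sqrt{\mathbf E_{q'}\psi^2}+\epsilon^2.\tag{2}$$

We write $|\cdot|$ for Euclidean length and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Martingale differences $D_i$, and in particular independent centered variables, satisfy (Burkholder, 1973)

$$\Big\|\sum_iD_i\Big\|_q\le C_q\Big(\sum_i\|D_i\|_q^2\Big)^{1/2}\qquad(q\ge2).\tag{3}$$

## 3 An Invariance Principle for One Layer

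A node can be viewed as thresholding its weighted sum after adding noise. We therefore begin by comparing two vectors of weighted sums observed in gaussian noise.

**Theorem 1** *Let $m\ge2$ and $B\ge1$. Let $(\xi_j)_{j\le N}$ and $(\xi_j')_{j\le N}$ be sequences of independent centered variables. Suppose $\xi_j$ and $\xi_j'$ share their first $m$ moments, have variance $\sigma_j^2\le1$, and have $r$th absolute moments at most $\sigma_j^2B^r\sqrt{r!}$ for $r\ge2$. Let $w_1,\dots,w_N$ be vectors of any dimension with $|w_j|^2\le\eta$, and let $Z$ be an independent standard gaussian vector. Then*

$$\mathrm{Hel}^2\Big(\sum_j\xi_jw_j+Z,\ \sum_j\xi_j'w_j+Z\Big)\le CN\eta^m,$$

*where $C$ depends only on $m$ and $B$.*

In our application $\eta$ is of order $N^{1-2a}$. Exchanging the variables one at a time, as in Lindeberg's method (see Chatterjee, 2006), bounds the total variation by $O(N\eta^{(m+1)/2})$. That would give exponents $5/6$ and $3/4$ in place of $3/4$ and $2/3$. Zhilova (2026) combines such exchanges with a gaussian component to exploit higher moments. When $m=2$ and one sequence is gaussian, Theorem 1 is a close relative of the transportation bounds of Zhai (2018) and Eldan et al (2020). Our argument is different and covers every $m$.

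**Proof.** We may assume that all $\sigma_j>0$. We may also assume that $N\eta^m$, and hence $\eta$, is below a small constant depending on $m$ and $B$.

Fix $t\in[0,1]$. Independently for each $j$, let $\zeta_j$ be drawn as $\xi_j'$ with probability $t$ and as $\xi_j$ otherwise. Put $W=\sum_j\zeta_jw_j$. For bounded measurable $\phi$ and $s>0$, define

$$g_j(y;\phi,s)=\mathbf E\,\phi(W-\zeta_jw_j+yw_j+\sqrt sZ).$$

This function is smooth in $y$, with bounded derivatives. Let $A(s)$ be the least constant such that, for all $\phi$,

$$\sum_j\sigma_j^2\,g_j'(0;\phi,s)^2\le A(s)^2\,\mathbf E\,\phi(W+\sqrt sZ)^2.$$

We split the noise into $m+1$ portions of variance $h=1/(m+1)$. The first portion gives a crude bound on $A$, the next $m-1$ improve it to a constant, and the last exploits the matching moments.

*The crude bound.* Let $Z_1$ be another standard gaussian vector, and put

$$\rho_j=|w_j|^2/h,\qquad\Lambda_j(y)=\exp\big(y\,w_j\cdot Z_1/\sqrt h-\rho_jy^2/2\big).$$

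Weighting by $\Lambda_j(y)$ translates $\sqrt hZ_1$ by $yw_j$. Also $\mathbf E\Lambda_j(y)\Lambda_j(y')=e^{\rho_jyy'}$. For every $y$ we therefore have

$$g_j'(0;\phi,h)=\mathbf E\big[\Lambda_j'(-y)\,\phi(W-\zeta_jw_j+yw_j+\sqrt hZ_1)\big].$$

For $|y|\le2$, we have $\mathbf E\Lambda_j'(-y)^2=(\rho_j+\rho_j^2y^2)e^{\rho_jy^2}\le C\eta$. Apply Cauchy–Schwarz, and integrate over $|y|\le2$ against the law of $\zeta_j$, which gives this interval mass at least $3/4$. The result is $g_j'(0;\phi,h)^2\le C\eta\,\mathbf E\phi(W+\sqrt hZ)^2$. Thus

$$A(h)\le C\sqrt{N\eta}.\tag{4}$$

*The effect of one more portion.* Write $\phi_z(x)=\phi(x+\sqrt hz)$. The same translation gives

$$g_j'(y;\phi,s+h)=\mathbf E_{Z_1}\big[\Lambda_j(y)\,g_j'(0;\phi_{Z_1},s)\big].\tag{5}$$

Let $e\ge1$. Suppose $\pi_1,\dots,\pi_N$ are finite signed measures that annihilate all polynomials of degree less than $e$, and that

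$$\int|y|^r\,d|\pi_j|\le2B^{r+2}\sqrt{r!}\qquad(r\ge1).\tag{6}$$

Expanding $e^{\rho_jyy'}$, with absolute convergence guaranteed by (6), we find

$$\mathbf E\Big(\int\Lambda_j\,d\pi_j\Big)^2=\sum_{r\ge e}\frac{\rho_j^r}{r!}\Big(\int y^rd\pi_j\Big)^2\le C\eta^e.$$

Now integrate (5) against $\pi_j$, apply Cauchy–Schwarz in $Z_1$, and use the definition of $A(s)$ for each $\phi_{Z_1}$. This yields

$$\sum_j\sigma_j^2\Big(\int g_j'(y;\phi,s+h)\,d\pi_j\Big)^2\le C\eta^eA(s)^2\,\mathbf E\,\phi(W+\sqrt{s+h}\,Z)^2.\tag{7}$$

*Improving the bound.* Let $\pi_j^*$ be the zero-bias distribution of $\zeta_j$ (Goldstein & Reinert, 1997). This is the probability measure with density $\mathbf E[\zeta_j\mathbf 1_{\zeta_j>y}]/\sigma_j^2$. It satisfies $\mathbf E[\zeta_jg(\zeta_j)]=\sigma_j^2\int g'\,d\pi_j^*$, and its $r$th absolute moment is $\mathbf E|\zeta_j|^{r+2}/((r+1)\sigma_j^2)$.

The numbers $\sigma_j\int g_j'(y;\phi,s+h)\,d\pi_j^*$ are the inner products of $\phi(W+\sqrt{s+h}\,Z)$ with the orthonormal variables $\zeta_j/\sigma_j$. By Bessel's inequality, their squares sum to at most $\mathbf E\phi(W+\sqrt{s+h}\,Z)^2$. Take $\pi_j$ to be the unit mass at zero minus $\pi_j^*$. Then (7) applies with $e=1$, and the triangle inequality gives

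$$A(s+h)\le1+C\sqrt\eta\,A(s).$$

Starting from (4) and iterating $m-1$ times, we obtain $A(mh)\le C(1+\sqrt{N\eta^m})=O(1)$.

*Using the matching moments.* Finally take $d\pi_j=\sigma_j^{-2}(\mathbf{Pr}[\xi_j'>y]-\mathbf{Pr}[\xi_j>y])\,dy$, so that $\sigma_j^2\int g'd\pi_j=\mathbf Eg(\xi_j')-\mathbf Eg(\xi_j)$. These measures annihilate polynomials of degree less than $m$. They satisfy (6), because their $r$th absolute moments are at most $(\mathbf E|\xi_j|^{r+1}+\mathbf E|\xi'_j|^{r+1})/((r+1)\sigma_j^2)$. By Cauchy–Schwarz and (7),

$$\Big|\frac d{dt}\mathbf E\phi(W+Z)\Big|=\Big|\sum_j\sigma_j^2\int g_j'(y;\phi,1)\,d\pi_j\Big|\le C\sqrt{N\eta^m}\sqrt{\mathbf E\phi(W+Z)^2}.$$

Let $q_t$ be the density of $W+Z$, which is positive and polynomial in $t$. By duality, $\int(\partial_tq_t)^2/q_t\le CN\eta^m$. The curve $t\mapsto\sqrt{q_t}$ therefore has speed at most $C\sqrt{N\eta^m}$ in $L^2$, and the theorem follows. ∎

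For the induction over layers, we need to let the next layer be sampled twice.

**Lemma 1** *Let $\nu$ be a surrogate of order $m\le3$, let $P\in[0,1]^N$, and let $|\theta_{ij}|\le\tau/N$. Draw $x$ with independent coordinates, either Bernoulli$(P_j)$ or $\nu_{P_j}$. Given $x$, draw two independent binary layers $Y,\tilde Y$ with means $f(\theta x)$. The two resulting laws of $(Y,\tilde Y)$ satisfy*

$$\mathrm{Hel}^2\le\epsilon^2:=C\tau^{2m}/N^{m-1},$$

*where $C$ depends only on $B$.*

**Proof.** The function $f$ is the distribution function of $\sqrt VZ$, where $Z$ is standard gaussian and $V>0$ is independent of it. For the cumulative gaussian, $V=1/2$. For the sigmoid, the representation is due to Andrews and Mallows (1974). In that case $\mathbf EV^{-m}$ is finite, since it is a constant multiple of

$$\int_0^\infty t^{2m-1}\,\mathbf Ee^{-Vt^2/2}\,dt=\int_0^\infty t^{2m-1}\frac{\pi t}{\sinh\pi t}\,dt.$$

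Condition on the variances $V_1,\dots,V_{2N}$ of the $2N$ nodes. Then $(Y,\tilde Y)$ is a fixed function of $\sum_j(x_j-P_j)w_j+Z$, where

$$|w_j|^2\le\eta:=(\tau/N)^2\sum_iV_i^{-1}.$$

For $m\ge2$, Theorem 1 bounds the conditional $\mathrm{Hel}^2$ by $CN\eta^m$. For $m=1$, the same bound follows from convexity, an independent coupling, and $\mathrm{Hel}^2(v+Z,v'+Z)\le|v-v'|^2/4$. Now average over the $V_i$. Jensen's inequality gives $\mathbf E\eta^m\le(2\tau^2/N)^m\,\mathbf EV^{-m}$. ∎

## 4 Multilayer Networks: Accumulation of Errors

Applying Lemma 1 to each layer in turn gives total error $L\epsilon$. We will show that the errors add in quadrature. The usual chain rule for Hellinger distance does not apply directly, because the hidden layers of the two versions can have mutually singular laws. We instead track a conditional probability that is nearly a martingale.

Fix a set $\mathcal E\subseteq\{0,1\}^N$, and let $U_\ell(x)=\mathbf{Pr}[X^L\in\mathcal E\mid X^\ell=x]$ in the original network. Run the $\nu$-version. Let $M_\ell$ be the mean of $U_\ell$ under independent bits with means $P^\ell$, and let $v_\ell$ be the expectation of the corresponding variance. Then

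$$M_1=\mathbf{Pr}[X^L\in\mathcal E],\qquad\mathbf EM_L=\mathbf{Pr}_\nu[X^L\in\mathcal E].$$

For $\ell<L$, define

$$b_\ell=\mathbf E(M_{\ell+1}-M_\ell)^2,\qquad e_\ell=2\epsilon\sqrt{b_\ell+v_{\ell+1}}+\epsilon^2,\qquad e=\sum_{\ell<L}e_\ell.$$

Condition on $P^\ell$, put $\psi=U_{\ell+1}-M_\ell$, and consider the two experiments of Lemma 1.

- In the Bernoulli experiment, $\psi(Y)$ has mean zero. The mean of $\psi(Y)\psi(\tilde Y)$ is the variance of $U_\ell$, which averages to $v_\ell$.
- In the surrogate experiment, $\psi(Y)$ has mean $\mathbf E[M_{\ell+1}-M_\ell\mid P^\ell]$. The mean of $\psi(Y)\psi(\tilde Y)$ averages to $b_\ell$, and that of $\psi(Y)^2$ averages to $b_\ell+v_{\ell+1}$.

Both $\psi(Y)$ and $\psi(Y)\psi(\tilde Y)$ have squares at most $\psi(Y)^2\le1$. Applying (2) to each and averaging over $P^\ell$, we get

$$\mathbf E\big|\mathbf E[M_{\ell+1}-M_\ell\mid P^\ell]\big|\le e_\ell,\qquad v_\ell\le b_\ell+e_\ell.\tag{8}$$

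In particular $|\mathbf EM_L-M_1|\le e$. To bound $e$, sum the identity

$$(M_{\ell+1}-M_\ell)^2=M_{\ell+1}^2-M_\ell^2-2M_\ell(M_{\ell+1}-M_\ell).$$

Since $0\le M_\ell\le1$, the first part of (8) gives $\sum b_\ell\le1+2e$. The second part, with $v_L\le1$, gives $\sum v_{\ell+1}\le2+3e$. By Cauchy–Schwarz,

$$e\le2\epsilon\sqrt{L(3+5e)}+L\epsilon^2.$$

If $\epsilon\sqrt L\le1$, this forces $e\le23$, and substituting back gives $e\le23\epsilon\sqrt L$. If $\epsilon\sqrt L>1$, the error is trivially below $\epsilon\sqrt L$. We have proved the following.

**Theorem 2** *Let $f$ be the sigmoid or cumulative gaussian, and let $\nu$ be a surrogate of order $m\le3$. For all $N,L,\tau$, every network with weights at most $\tau/N$, and every set $\mathcal E$ of output patterns,*

$$\big|\mathbf{Pr}[X^L\in\mathcal E]-\mathbf{Pr}_\nu[X^L\in\mathcal E]\big|\le C\,\tau^m\sqrt{L/N^{m-1}},$$

*where $C$ depends only on the constant $B$ in (1).*

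## 5 Lower Bounds on Rates of Convergence

For weights at most $N^{-a}$ and depth of order $N^\lambda$, the bound in Theorem 2 is of order $N^\kappa$, where

$$\kappa=\tfrac12\big(1+\lambda-m(2a-1)\big).$$

This exponent cannot be improved for any inexact surrogate, even when only one output is observed.

**Theorem 3** *Let $f$ be the sigmoid or cumulative gaussian, and let $\nu$ be a surrogate of order $m\le3$. Fix $1/2<a<1$, $0\le\lambda<1$ and $\epsilon_0>0$. There is a constant $L_0$ such that, for all large $N$, some network with $L=\lceil N^\lambda\rceil+L_0$ layers and weights at most $N^{-a}$ has the following property.*

- *If $\kappa>0$, then $\mathbf{Pr}[X_1^L=1]=o(1)$ and $\mathbf{Pr}_\nu[X_1^L=1]=1-o(1)$.*
- *If $\kappa\le0$, then $|\mathbf{Pr}[X_1^L=1]-\mathbf{Pr}_\nu[X_1^L=1]|\ge N^{\kappa-\epsilon_0}$.*

Taking $\lambda=0$ gives the last column of the table. The cases $a\le1/2$ follow because a smaller $a$ permits more networks.

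The network we construct measures the first incorrect moment of its own nodes, whose degree is $k=m+1$. It divides a layer into $d$ groups of $n$ nodes and adds up the $k$th powers of the standardized group sums. This statistic has signal-to-noise ratio $\sqrt{d/n^{m-1}}$, so we want $d$ large. If each group fed only its own successor, the weights could amplify about $\tau$ signals at once. Mixing the groups through a Hadamard matrix lets them amplify nearly $\tau^2$. The rest of this section proves the theorem.

**Parameters.** Let $\tau=N^{1-a}$ and $u=N^{-\delta}$, for a small constant $\delta>0$. Let $d$ be the power of two in $(\tau^2u^6/2,\ \tau^2u^6]$, and set

$$n=\lfloor uN/d\rfloor,\qquad J=\lceil N^\lambda\rceil,\qquad\Delta=\sqrt{Jd/n^{m-1}}=\Theta\big(N^{\kappa-(5m+1)\delta/2}\big).$$

Since $1/2<a<1$ and $\lambda<1$, we can take $\delta$ so small that, for large $N$,

$$\tau^2u^6\ge1,\qquad\tau u^{k+2}\ge1,\qquad n^{-1/2}\le u^k,\qquad\sqrt{J/N}\le u^{k+1}.\tag{9}$$

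Fix an integer $R\ge k+10/\delta$, so that $u^R\le u^kN^{-10}$.

A quantity is *negligible* if it is $O(N^{-r})$ for every $r$. Bounds in $L^q$ are asserted for every fixed $q\ge2$, with constants independent of $N$. Until we compare the two versions, we use only (1), so each estimate holds in both.

**Constant terms.** The model has no additive constants in its weighted sums, so we first supply them. Reserve $\lceil N/4\rceil$ nodes in each layer. Give those in the first layer bias 1. Connect consecutive reserved blocks with weights $\tau/N$, and give these blocks no other input.

Let $\omega_\ell$ be the average of block $\ell$. If $\omega_{\ell-1}\ge1/2$, the nodes of block $\ell$ have mean $1-O(e^{-\tau/8})$. By (1), the conditional expectation of $(\omega_\ell-1)^2$ is then $O(e^{-\tau/8})$. Markov's inequality and a union bound show that, except with negligible probability, $|\omega_\ell-1|\le e^{-\tau/32}$ for all $\ell$.

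Any node can now receive a constant $c$ with $|c|\le\tau/4$, in the form $c\,\omega_\ell$. We condition on an outcome of the reserved blocks that obeys the bound above. The remaining nodes then form a network with constant terms, each perturbed by a negligible deterministic amount. All estimates below are uniform in these perturbations.

**Gates.** We obtain powers from finite differences of $f$, a standard device in approximation theory (Mhaskar, 1996). Choose $b$ with $f^{(k)}(b)\ne0$, and note that $f'(b)>0$. For $e\in\{1,k\}$, solve the Vandermonde system

$$\sum_{r=0}^{R-1}c_r\,r^i=\frac{e!}{f^{(e)}(b)}\mathbf 1_{i=e}\qquad(0\le i<R).$$

As $f^{(R)}$ is bounded, Taylor's theorem gives $\sum_rc_rf(b+ry)=y^e+O(|y|^R)$ for all real $y$.

A *gate* of degree $e$ and size $n'$ consists of $R$ groups of $n'$ nodes in one layer. Its *input* $y$ is an affine function of the preceding layer, and the nodes of group $r$ receive the weighted sum $b+ry$. Its *output* is $o=\sum_rc_r\cdot(\text{average of group }r)$. Thus

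$$o=y^e+\text{noise}+\text{drift}.\tag{10}$$

Given the earlier layers, the noise terms of distinct gates are independent and centered, with $L^q$ norm $O(1/\sqrt{n'})$. The drift is $O(|y|^R)$ plus a negligible term.

**Probes.** A *source* consists of $d$ groups of $n$ independent nodes in one layer. Each group's average has expectation $p$, up to a negligible error. Let $s_g$ be $\sqrt n$ times the difference between the average of group $g$ and $p$.

**Lemma 2** *A source can be followed by a constant number of layers, each with $O(dn)$ nodes, weights $o(\tau/N)$ and constant terms $o(\tau)$, so that a linear function $Q$ of the last layer satisfies*

$$\mathbf EQ=d^{-1/2}\sum_g\mathbf Es_g^k+O(N^{-8}),\qquad\|Q-\mathbf EQ\|_q=O(1).$$

*The coefficients of $Q$ are $O(u^{-k}/(n\sqrt d))$. The construction depends on the source only through $p$, and is the same for both versions.*

**Proof.** Let $H$ be the symmetric Walsh–Hadamard matrix with entries $\pm d^{-1/2}$, so that $H^2=I$. Fix an odd integer $T\ge1/\delta$, and define $\gamma$ by $\gamma^{T+1}=u\sqrt n$. Then $1\le\gamma\le1/u$.

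An *amplifier* has $T$ layers, each containing $d$ gates of degree 1 and size $n$. Put $o_0=s/\sqrt n$. Layer $t$ has input vector $y_t=\gamma Ho_{t-1}$ and output vector $o_t$. Its weights are $O(\gamma/(n\sqrt d))=O(u\tau/N)$, and its constant terms are $O(\gamma\sqrt d)=O(u^2\tau)$.

Define $z_t=\sqrt n\,\gamma^{-t}H^to_t$, so that $z_0=s$. By (10),

$$y_t=\gamma^tn^{-1/2}H^tz_{t-1},\qquad z_t=z_{t-1}+\sqrt n\,\gamma^{-t}H^t(\text{noise}_t+\text{drift}_t).\tag{11}$$

We claim that $\|\alpha\cdot z_t\|_q=O(1)$ uniformly over unit vectors $\alpha$. For $t=0$ this follows from (3). Suppose it holds at $t-1$ for all $q$. Each coordinate of $y_t$ is then $O(u)$ in every $L^q$, so each drift is $O(u^R)$ in every $L^q$. The drifts therefore contribute $O(\sqrt{nd}\,u^R)=O(N^{-9})$ to $\alpha\cdot z_t$. By (3), the noise contributes $O(1)$, even conditionally on the earlier layers. This proves the claim.

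Summing (11) gives $z_T=s+\zeta+\rho$, where $\zeta$ collects the noise and $\rho$ the drift. Each coordinate of $\rho$ is $O(N^{-9})$ in $L^q$. Conditionally on the source, $\zeta$ is centered and $\|\alpha\cdot\zeta\|_q=O(|\alpha|)$. Since $T$ is odd, we also have $\gamma Ho_T=uz_T$.

Attach $k$ separate amplifiers to the source, with results $z^{(1)},\dots,z^{(k)}$. They are conditionally independent given the source. For each $g$ and each sign vector $\chi\in\{\pm1\}^k$, add a gate of degree $k$ and size $n$ with input $u\sum_i\chi_iz_g^{(i)}$ and output $o_{g,\chi}$. Because $uz_T=\gamma Ho_T$, its weights are again $O(u\tau/N)$. Set

$$Q=\frac{u^{-k}}{2^kk!\sqrt d}\sum_{g,\chi}\chi_1\cdots\chi_k\,o_{g,\chi}.$$

The noise of these last gates contributes a centered term of $L^q$ norm $O(u^{-k}n^{-1/2})=O(1)$. Their drift, together with the vectors $\rho^{(i)}$, contributes $O(N^{-8})$ in $L^q$. We have the polarization identity

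$$\sum_\chi\chi_1\cdots\chi_k\Big(\sum_i\chi_ix_i\Big)^k=2^kk!\prod_ix_i,$$

so the rest of $Q$ equals

$$d^{-1/2}\sum_g\prod_{i=1}^k(s_g+\zeta_g^{(i)})=d^{-1/2}\sum_gs_g^k+\sum_{i=1}^k\alpha^{(i)}\cdot\zeta^{(i)},$$

where $\alpha_g^{(i)}=d^{-1/2}s_g^{k-i}\prod_{i'<i}(s_g+\zeta_g^{(i')})$.

The $s_g$ are independent, so by (3) the first sum fluctuates by $O(1)$ in $L^q$. By the inequalities of Hölder and Minkowski, $|\alpha^{(i)}|$ is $O(1)$ in $L^q$. Conditioning on the source and the first $i-1$ amplifiers then shows that $\alpha^{(i)}\cdot\zeta^{(i)}$ is centered and $O(1)$ in $L^q$. ∎

We call a source together with these layers a *probe*. The use of $k$ independent amplifiers keeps their noise out of the leading term of $\mathbf EQ$. The probe therefore works even though its own nodes are replaced by surrogates.

**Comparing the versions.** Since $\nu$ has order $m$, there is a $p$ for which $S\sim\nu_p$ has $\beta:=\mathbf ES^k-p\ne0$. By (1), $0<p<1$. Start one probe in each of the layers $1,\dots,J$, using disjoint nodes. Give the source nodes mean $p$, through a bias in layer 1 and through the constant $f^{-1}(p)$ elsewhere. The results $Q_1,\dots,Q_J$ are independent.

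Let $\mu=O(\sqrt d)$ be the value of $\sqrt d\,\mathbf Es_g^k$ for an exact Bernoulli$(p)$ source. Expand $s_g^k$ as a sum over $k$-tuples of nodes. A tuple whose entries are not all equal involves only moments of degree at most $m$. Its expectation thus has the Bernoulli value in both versions, up to a negligible error. In the $\nu$-version, each of the other $n$ tuples contributes an excess $(\beta+o(1))n^{-k/2}$, by continuity of the moments. Since $\sqrt d\,n^{1-k/2}=\Delta/\sqrt J\ge1/N$, Lemma 2 gives

$$\mathbf EQ_j-\mu=\begin{cases}O(N^{-8})&\text{in the original network,}\\(\beta+o(1))\Delta/\sqrt J&\text{in the }\nu\text{-version.}\end{cases}\tag{12}$$

**Adding the results.** In the layer after probe $j$ ends, place a gate of degree 1 and size $\lfloor N/(4R)\rfloor$. Now write $o_j$ for its output, put $o_0=0$, and give it the input

$$y_j=o_{j-1}+v(Q_j-\mu),\qquad v=\frac{u^k}{\sqrt J\max(1,\Delta)}.$$

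Its weights are $O(1/N+1/(n\sqrt d))=o(\tau/N)$, and its constant terms are $O(\sqrt d)=o(\tau)$. Each layer holds one reserved block, at most one such gate, and $O(dn)=o(N)$ probe nodes. The construction therefore fits in width $N$. All unused weights are zero.

Let $\hat o_j=\sum_{i\le j}\big(v(Q_i-\mu)+\text{noise}_i\big)$, which is $o_j$ without the accumulated drift. By (3), (9) and (12), $\|\hat o_j-\text{noise}_j\|_q=O(u^k)$. Since $k\ge2$ and $q$ is arbitrary, $|\hat o_j-\text{noise}_j|\le u$ for all $j$ except with negligible probability. Moreover

$$y_j=\hat o_j-\text{noise}_j+\sum_{i<j}\text{drift}_i.$$

On that event, induction on $j$ shows that $|y_j|\le2u$ and that the total drift is $O(Ju^R)=O(u^kN^{-9})$.

Put $F=o_J/u^k$ and $\hat F=\hat o_J/u^k$. Then $F=\hat F+O(N^{-9})$ except with negligible probability. By (3), (9) and (12),

$$\|\hat F-\mathbf E\hat F\|_q=O\Big(u+\frac1{\max(1,\Delta)}\Big),\qquad\mathbf E\hat F=\begin{cases}O(N^{-7})&\text{originally,}\\(\beta+o(1))\min(1,\Delta)&\text{under }\nu.\end{cases}\tag{13}$$

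**The output node.** One more layer completes the network, so $L_0=T+3$.

Suppose $\kappa>0$, and take $\delta$ small enough that $\Delta\to\infty$. By (13), $F$ tends in probability to 0 in the original network and to $\beta$ in the $\nu$-version. Give $X_1^L$ the weighted sum $\mathrm{sign}(\beta)(F-\beta/2)/u$. This requires weights $O(u^{-k-1}/N)$ and a constant $O(1/u)$, which (9) permits. The first claim follows.

Suppose $\kappa\le0$, so that $1/N\le\Delta\le1$ for large $N$. Give $X_1^L$ the weighted sum $F-t$, where $|t|\le2/u$ is still to be chosen. Define

$$G(x)=\int_{-2/u}^{2/u}\big(f(x-t)-\tfrac12\big)\,dt.$$

Then $|G|\le2/u$, and $G(0)=0$ by symmetry. The derivative $G'(x)=f(x+2/u)-f(x-2/u)$ lies in $[0,1]$, and is negligibly far from 1 when $|x|\le1/u$. All moments of $\hat F$ are bounded, so $\mathbf EG(F)=\mathbf E\hat F+O(N^{-9})$. Averaging over the reserved blocks, we conclude that

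$$\int_{-2/u}^{2/u}\big(\mathbf{Pr}_\nu[X_1^L=1]-\mathbf{Pr}[X_1^L=1]\big)\,dt=(\beta+o(1))\Delta.$$

For some $t$, the integrand has magnitude at least $|\beta|u\Delta/5$. This exceeds $N^{\kappa-\epsilon_0}$ when $\delta$ is small enough and $N$ is large, which proves Theorem 3. ∎

## 6 A Lower Bound for Joint Moments

A method need not replace nodes one at a time. It might instead record the joint moments of the weighted sums up to some degree. The same construction limits all such methods.

**Theorem 4** *Let $f$ be the sigmoid or cumulative gaussian. For every integer $m\ge1$ and every $a<\frac12+\frac1{2m}$, there is a constant $L$ such that the following holds for all large $N$. There are two $L$-layer networks with the same weights, all at most $N^{-a}$, whose weighted sums entering the second layer have identical joint moments through degree $m$. Yet $\mathbf{Pr}[X_1^L=1]$ is $o(1)$ in one network and $1-o(1)$ in the other.*

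**Proof.** We may assume $a>1/2$. Let $k=m+1$. Take a monic polynomial of degree $k$ with distinct roots $p_1,\dots,p_k$ in $(0,1)$. Perturb its constant term slightly to get roots $p_1',\dots,p_k'$ in $(0,1)$. By Newton's identities, the two lists have equal power sums through degree $m$ and unequal power sums of degree $k$. Let $p$ be their common average.

Use the construction of Section 5 with $J=1$, rounding $n$ down to a multiple of $k$. In the first network, each source group uses each bias $p_i$ equally often. The second network uses the $p_i'$ instead.

The $r$th cumulant of a Bernoulli variable is a polynomial of degree exactly $r$ in its mean. The two versions of $s_g$ therefore share their first $m$ moments, while their $k$th moments differ by $\beta n^{1-k/2}$ for a constant $\beta\ne0$. The sums entering the second layer are the same affine functions of the independent $s_g$ in both networks, so their joint moments agree through degree $m$.

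Let $\mu$ be $\sqrt d\,\mathbf Es_g^k$ in the first network. Here $\kappa>0$, so $\Delta\to\infty$ for small $\delta$. Lemma 2 holds for every fixed $k$, and gives (12) with the second network in the role of the $\nu$-version. The rest of the argument for $\kappa>0$ is unchanged. ∎

The bounds of Kearns and Saul depend on the biases only through the means of the sums entering the second layer. For $m=1$, the two networks therefore have the same valid $\epsilon$-intervals, and each choice of intervals gives both the same bounds. The gap between those bounds must be $1-o(1)$. So no optimization of the intervals extends their convergence theorem to any $a<1$ at all fixed depths. Likewise, for $m=2$, any method that begins by replacing the input sums with a gaussian of matching mean and covariance fails for $a<3/4$. Theorem 2 shows that this exponent is sharp.

We have not shown that the exponent in Theorem 4 is sharp for $m\ge3$. If it is, then $1/2$ is precisely the threshold above which finitely many moments suffice. The boundary cases $a=3/4$ and $a=2/3$, and the noisy-OR transfer function, also remain open.
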